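# How Much Robustness Fits in $B$ Buffers? Minimax Rates for Buffered Byzantine Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Buffered asynchronous SGD (BASGD) defends against Byzantine workers by averaging the gradients of $m$ workers into $B$ buffers and aggregating the buffers robustly. In this paper, we determine how accurate this design can be when each buffer may hold any linear combination of the gradients and any aggregation function may be used. Suppose that true gradients lie within distance $1$ of their target and that $r=\delta m$ workers are Byzantine. Beyond the error of a server that sees every gradient, buffering costs $\Theta(r/B)$ if the mapping table is fixed. It costs $\sqrt\delta\,B^{-1/4}$, up to a factor $\log^{1/4}B$, if the table is random and public and $B\le\delta^{-3/2}$. It costs $\Theta(\sqrt{\delta/B}\,\log B)$ if the table is random and secret. The last rate, whose logarithm is necessary, is attained by a new method called multilevel BASGD (MBASGD). In particular, $O(\sqrt m\log^2m)$ secret buffers are as good as all $m$ gradients, up to a constant factor.

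**Keywords:** Byzantine learning, buffer, mapping table, minimax lower bound, multilevel Monte Carlo

## 1. Introduction

In Byzantine learning (BL), a server trains a model with workers of which some may send arbitrary messages. BL methods can be sorted by what their defense gets to see.

Methods of the first kind inspect individual gradients. Examples are median and trimmed mean (Yin et al., 2018), centered clipping (Karimireddy et al., 2021), and the asynchronous methods of Dahan and Levy (2024) and Otsuka et al. (2026).

Methods of the second kind inspect only group averages. BASGD (Yang and Li, 2020) keeps $B$ running averages, called buffers, and assigns workers to them by a mapping table. Related designs are median of means (Chen et al., 2017), random bucketing (Karimireddy et al., 2022), and secure aggregation within clusters (Velicheti et al., 2021).

The price of seeing only averages is not well understood. Let $\delta=r/m$ be the Byzantine fraction.

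- Yang and Li take $B=O(r)$. Their bounds contain a heterogeneity term that does not vanish as $\delta\to0$.
- Random bucketing attains error $O(\sqrt\delta)$ with $\Theta(r)$ buckets. This is optimal if only second moments are bounded. For uniformly bounded deviations, which is how Yang and Li model heterogeneity, the attack costs an unbuffered server only $O(\delta)$.
- De Juan and Mazuelas (2025) show that median of means with $\Theta(r)$ blocks has error $\Omega(\sqrt\delta)$ even for light-tailed data. This is the closest lower bound known to us, and it concerns one estimator.

These results leave open whether other weights, overlapping buffers or other aggregation functions can do better. We answer this question with the following contributions.

- **Fixed tables.** Disjoint buffers of equal size are optimal among all linear buffers, and their cost is $\Theta(r/B)$. With $B=O(r)$, no server algorithm removes the heterogeneity floor.
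- **Secret tables.** The optimal cost is $\Theta(\sqrt{\delta/B}\,\log B)$. MBASGD attains it with buffers of geometrically many sizes. With $\Theta(r)$ buffers, it improves the error of bucketing from $\sqrt\delta$ to $\delta+\log r/\sqrt m$.
- **Both ingredients are needed.** For $B\le\delta^{-3/2}$, every public table costs $\Omega(\sqrt\delta\,B^{-1/4})$. So does every secret table with disjoint groups of one size.

| Mapping table | Cost of buffering | Total error for $r=\sqrt m$, $B=2r+1$ |
|---|---|---|
| Best fixed table | $\Theta(r/B)$ | $\Theta(1)$ |
| Random bucketing (earlier bound) | $O(\sqrt\delta)$ for $B=\Theta(r)$ | $O(m^{-1/4})$, with $B$ a larger multiple of $r$ |
| Best public table | $\tilde\Theta(\sqrt\delta\,B^{-1/4})$ | $\tilde\Theta(m^{-3/8})$ |
| Best secret table | $\Theta(\sqrt{\delta/B}\log B)$ | $\Theta(m^{-1/2}\log m)$ |
| No buffering | none | $\Theta(m^{-1/2})$ |

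## 2. Preliminary

This section defines one aggregation step and the knowledge of the attacker. Throughout, $r\ge1$ and $\delta=r/m\le1/16$. The symbols $\lesssim$, $\asymp$ and $O(\cdot)$ hide absolute constants, which in particular do not depend on the dimension $d$.

### 2.1 Buffered Aggregation Framework

**Definition 1 (Instance).** An instance of radius $\rho$ consists of a target $\mu\in\mathbb R^d$ and independent random vectors $g_1,\dots,g_m$ with
$$\|g_i-\mu\|\le\rho\ \text{ almost surely},\qquad \frac1m\sum_i\mathbb E g_i=\mu .$$

In learning, $\mu$ is the global gradient and $g_i$ is the true gradient of worker $i$. We write $\bar g=\frac1m\sum_ig_i$, so that $\mathbb E\|\bar g-\mu\|^2\le\rho^2/m$.

**Definition 2 (Scheme).** A scheme consists of a possibly random matrix $A\in\mathbb R^{B\times m}$, called the mapping table, and a possibly randomized function $Aggr$. Given messages $x_1,\dots,x_m$, it forms buffers $h_b=\sum_iA_{bi}x_i$ and outputs $G=Aggr(A,h_1,\dots,h_B)$. A scheme may depend on $m$, $r$ and $\rho$.

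### 2.2 Byzantine Worker

The Byzantine workers form a possibly random set $S$ with $|S|\le r$. The table is independent of $(g,S)$. Every worker $i\notin S$ sends $x_i=g_i$. Byzantine messages are arbitrary and may depend on all of $g$, so omniscient attacks are allowed.

**Definition 3 (Minimax error).** A table is *fixed* if it is deterministic. It is *public* if Byzantine messages may depend on it, and *secret* if it is independent of $(g,S,x)$. For each kind, the minimax error is the infimum of all $\varepsilon$ such that some scheme satisfies $\Pr(\|G-\mu\|>\varepsilon)\le1/4$ for every instance and attack. We denote these errors by $\mathcal E_{\rm fix}$, $\mathcal E_{\rm pub}$ and $\mathcal E_{\rm sec}$.

Our benchmark is $\varepsilon_0=m^{-1/2}+\delta$. By Theorem 1 below with $B=m$, an unbuffered server has error $\Theta(\rho\varepsilon_0)$.

## 3. Multilevel Buffered Asynchronous SGD

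Large groups have little variance, but an attacker can hide a large error in them. Small groups expose such errors, but $B$ small groups cover few workers. MBASGD estimates the target from large groups and uses smaller groups only to estimate the damage. Let $B\ge32$.

### 3.1 Buffer

A *level-$j$ buffer* is the average of $2^j$ messages whose indices are drawn independently and uniformly from $[m]$. Different buffers use independent draws. Set
$$J=\Big\lfloor\log_2\frac1{16\delta}\Big\rfloor,\qquad K=\min\{J,\lceil\log_2B\rceil\},\qquad n=\Big\lfloor\frac B{4K+2}\Big\rfloor\ge1 .$$
The server keeps the following buffers, at most $B$ in total:

- $\lfloor B/2\rfloor$ pilot buffers of level $J$;
- $n$ main buffers of level $J$;
- $n$ pairs of level-$j$ buffers for each $j=J-K,\dots,J-1$.

### 3.2 Aggregation Function

Around each pilot buffer, take the smallest closed ball containing more than half of the pilot buffers. Let $c$ be a pilot buffer whose ball is smallest, as in Hsu and Sabato (2016). Define
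$$R_j=15\rho\min\Big\{1,\sqrt{(J-j+1)2^{-j}}\Big\},\qquad 
\psi_j(h)=\begin{cases}h,&\|h-c\|\le R_j,\\ c,&\text{otherwise.}\end{cases}$$
The output is
$$G=\frac1n\sum_{\text{main }h}\psi_J(h)+\frac1n\sum_{j=J-K}^{J-1}\ \sum_{\text{level-}j\text{ pairs }(h,h')}\left[\frac{\psi_j(h)+\psi_j(h')}2-\psi_{j+1}\Big(\frac{h+h'}2\Big)\right].\tag{1}$$

The brackets telescope in expectation, so $G$ has the bias of the smallest groups. A bracket vanishes unless a value is rejected, so $G$ has nearly the variance of the largest groups.

Formula (1) is a multilevel Monte Carlo estimator (Giles, 2008) with antithetic differences (see Blanchet and Glynn, 2015). Dorfman et al. (2024) use multilevel Monte Carlo in BL over mini-batch sizes, with every worker visible to the server. Here the levels index the number of workers that share a buffer.

### 3.3 Mapping Table

Yang and Li observe that the server can change its table without telling the workers. MBASGD uses this freedom to draw a new secret table in every iteration.

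The server adds the first message of each worker in that iteration to its buffers and ignores further ones. It answers every message at once with the latest parameter, so no worker waits. When $m-r$ distinct workers have reported, it treats missing messages as zero and sets
$$w^{t+1}=w^t-\eta\,\Pi_D(G^t).$$
Here $\Pi_D$ projects onto the ball of radius $D$, a bound on the global gradient. Missing workers count as faulty, so Sections 3.1 and 3.2 are applied with $2r$ in place of $r$.

## 4. Minimax Error and Convergence

We first give three theorems on one aggregation step, and then two on learning. All proofs are in Appendix A.

**Lemma 1.** For every $A\in\mathbb R^{B\times m}$ and integer $s\ge1$, there are $g,g'\in[0,2]^m$ such that $A(g'-g)$ is a linear combination of at most $s$ columns of $A$, and $\bar g'-\bar g\ge s/(B+s)$.

**Theorem 1 (Fixed table).** If $2r<B\le m$, then
$$\mathcal E_{\rm fix}\asymp\rho\Big(\varepsilon_0+\frac rB\Big).$$
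Disjoint groups of nearly equal size attain this rate.

Thus overlapping groups and signed weights cannot improve on the partition of BASGD by more than a constant factor. Randomization can.

**Theorem 2 (Public table).** If $32\le B\le\delta^{-3/2}$, then
$$\rho\Big(\varepsilon_0+\frac{\sqrt\delta}{B^{1/4}}\Big)\lesssim\mathcal E_{\rm pub}\lesssim\rho\Big(\varepsilon_0+\frac{\sqrt\delta\,\log^{1/4}B}{B^{1/4}}\Big).$$
The lower bound also holds for every secret scheme whose buffers average disjoint groups of one predetermined size.

The last statement covers random bucketing with any bucket size, any subsampling of the buckets and any aggregation function. MBASGD goes below this bound.

**Proposition 1.** Fix $g_1,\dots,g_m$ in a ball of radius $\rho$, and fix messages that differ from them in at most $r$ places. There is an event $\mathcal P$ of probability at least $1-e^{-B/8}$ such that (1) satisfies
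$$\mathbb E\big[\|G-\bar g\|^2\mathbf 1_{\mathcal P}\big]\lesssim\rho^2\Big(\delta^2+\frac{\delta\log^2B}B\Big).$$

**Theorem 3 (Secret table).** For every $B\ge32$,
$$\mathcal E_{\rm sec}\asymp\rho\Big(\varepsilon_0+\sqrt{\frac\delta B}\,\log B\Big).$$

The hard instances for the last term are one-dimensional, have identically distributed true gradients, and use a non-omniscient attack. We have not optimized the constants, and those in the lower bounds for random tables are very small.

Let $k=\min\{r,m/r\}\ge2$. By Theorem 3, the number of secret buffers needed for error $O(\rho\varepsilon_0)$ is $\Theta(k\log^2k)$, which is always $O(\sqrt m\log^2m)$. By Theorem 1, a fixed table needs $\Theta(\min\{r\sqrt m,m\})$ buffers.

We now minimize $F=\frac1m\sum_iF_i$, where $F_i$ is the loss of worker $i$.

**Assumption 1 (Objective).** Each $F_i$ is $L$-smooth, $F\ge F^*$, and $\|\nabla F\|\le D$.

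**Assumption 2 (Bias and noise).** We have $\|\nabla F_i-\nabla F\|\le\kappa$. The noise in a loyal stochastic gradient has conditional mean zero and norm at most $\sigma$.

These are the assumptions of Yang and Li with two changes: smoothness holds for each worker, and the noise is bounded almost surely. Both changes strengthen the following lower bound.

**Theorem 4 (Floor for a fixed table).** Let $0<\kappa\le D$, $\sigma=0$ and $A\in\mathbb R^{B\times m}$. Suppose that in every iteration the server sees only $Ax$, where $x$ holds one message from each worker, possibly stale. For every server algorithm and number of iterations, there is a problem satisfying Assumptions 1 and 2, and an attack, for which the output $\hat w$ obeys
$$\mathbb E\|\nabla F(\hat w)\|^2\ge\Big(\frac{\kappa r}{2B+4r}\Big)^2 .$$

For $B=O(r)$, the regime of Yang and Li's theorems, this floor is $\Omega(\kappa^2)$ however small $\delta$ is.

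**Theorem 5 (Convergence of MBASGD).** Let Assumptions 1 and 2 hold, with $\delta\le1/32$, $B\ge32$ and $\eta\le1/L$. Let the arrival order and the Byzantine identities be arbitrary but fixed in advance. Suppose that in each iteration at most $r$ of the messages used are Byzantine or delayed by more than $\tau_{max}$. With $\rho=\kappa+\sigma+\eta LD\tau_{max}$, MBASGD satisfies
$$\frac1T\sum_{t=0}^{T-1}\mathbb E\|\nabla F(w^t)\|^2\le\frac{2[F(w^0)-F^*]}{\eta T}+O\Big((\eta LD\tau_{max})^2+\frac{\sigma^2}m+(\kappa+\sigma)^2\Big(\delta^2+\frac{\delta\log^2B}B\Big)+D^2e^{-B/8}\Big).$$

With $B=\Theta(r)$, the heterogeneity term is $O(\kappa^2(\delta^2+\log^2B/m))$, in place of $\Omega(\kappa^2)$. In exchange, MBASGD needs to know $\rho$ and collects $m-r$ reports per step.

## 5. Conclusion

We have determined the minimax error of linear buffers up to constants for fixed and secret tables, and up to $\log^{1/4}B$ for public tables with $B\le\delta^{-3/2}$. The buffers of BASGD are optimal among fixed tables, while secret buffers of many sizes are polynomially more accurate. Our lower bounds for random tables concern one aggregation step. They do not cover servers that adapt the table to earlier buffers or transform each message nonlinearly before adding it.

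## Appendix A. Proof Details

### A.1 Two-Point Bounds

We prove all lower bounds for $d=1$ and pad with zeros for larger $d$. Suppose two instances have targets at distance $t$, and their laws of $(A,h)$ have total variation distance $\mathrm{TV}<1/2$. Then the scheme has error at least $t/2$. Otherwise, success on the first instance would be an event of probability at least $3/4$ under one law and at most $1/4$ under the other.

Write $\mathrm{Hel}^2(P,P')=\int(\sqrt{dP}-\sqrt{dP'})^2$. This quantity is subadditive over products, and $\mathrm{TV}\le\mathrm{Hel}$. Let $\omega_1,\dots,\omega_m$ be independent with density $\cos^2(\pi y/2)$ on $[-1,1]$. The derivative of the square root of this density has squared $L^2$ norm $\pi^2/4$. Hence
$$\mathrm{Hel}^2(\omega_i,\omega_i+t)\le3t^2.\tag{2}$$

Every scheme has error $\gtrsim\rho\varepsilon_0$, by the following two standard examples.

- Take $g_i=\mu+\rho\omega_i$ with $\mu\in\{0,\rho/(4\sqrt m)\}$. By (2), $\mathrm{TV}\le\sqrt3/4$.
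- Compare $g=0$ with the instance in which $r$ Byzantine workers hold $\rho$ but send $0$, and all others hold $0$. The messages agree and the targets differ by $\rho\delta$.

### A.2 Proof of Lemma 1

Replace $A$ by a matrix whose $b\le B+1$ rows form a basis for the span of the rows of $A$ and the all-ones row. The old matrix is a linear image of the new one, so it suffices to treat the new one. Its columns $a_i$ are nonzero, and there is a linear map $\varphi$ with $\varphi(Ag)=\bar g$.

Let $Z=\sum_i[0,a_i]=A[0,1]^m$, and let $Z_i$ be the same Minkowski sum without $[0,a_i]$. The volume formula for zonotopes (Shephard, 1974) states that $\operatorname{vol}Z=\sum_{|I|=b}|\det A_I|$, where $A_I$ consists of the columns in $I$. The same formula applies to $Z_i$. Each determinant involves $b$ columns, so
$$\sum_{i=1}^m\Big(1-\frac{\operatorname{vol}Z_i}{\operatorname{vol}Z}\Big)=b.\tag{3}$$

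We next transport $Z$ to $Z+a_i$ while moving few points. Consider a line parallel to $a_i$ that meets $Z$. It meets $Z_i$ in a segment $\{z+\theta a_i:0\le\theta\le l\}$, and it meets $Z$ where $0\le\theta\le l+1$. Let $\Phi_i$ move the points with $\theta<1$ by $(l+1)a_i$ and fix the others. By Fubini's theorem, $\Phi_i$ sends the uniform law on $Z$ to the uniform law on $Z+a_i$. Its fixed set is $Z_i+a_i$.

Put $c_0=0$ and $c_i=a_1+\dots+a_i$. Draw $Y_0$ uniformly from $Z$, and define
$$Y_i=c_{i-1}+\Phi_i(Y_{i-1}-c_{i-1}).$$
Then $Y_i$ is uniform on $Z+c_i\subseteq A[0,2]^m$, and $Y_i-Y_{i-1}$ is a multiple of $a_i$. By (3), the number $N$ of nonzero steps has mean $b$. Moreover, $\mathbb E\varphi(Y_m-Y_0)=\varphi(c_m)=1$.

Consider the pairs $g,g'\in[0,2]^m$ for which $A(g'-g)$ is a combination of at most $s$ columns. They form a compact set. Let $\Gamma\ge0$ be the maximum of $\bar g'-\bar g$ on it. Cut the path $Y_0,\dots,Y_m$ into $\lceil N/s\rceil$ pieces with at most $s$ nonzero steps each. Along each piece, $\varphi$ increases by at most $\Gamma$. Therefore
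$$1\le\Gamma\,\mathbb E\lceil N/s\rceil\le\Gamma\,\frac{b+s-1}s\le\Gamma\,\frac{B+s}s.\qquad\blacksquare$$

### A.3 Proofs of Theorems 1 and 4

**Lower bound in Theorem 1.** Apply Lemma 1 with $s=2r$ and split the columns into two sets of size at most $r$. This gives $r$-sparse vectors $e,e'$ with
$$A(g+e)=A(g'+e').\tag{4}$$
Scale all four vectors by a factor of at most $\rho/2$, and add a common constant to the entries of $g$ and $g'$. In this way we keep (4) and arrange that
$$\bar g=-\epsilon,\qquad\bar g'=\epsilon,\qquad\epsilon=\frac{\rho r}{2B+4r}.$$
Both $g$ and $g'$ are now deterministic instances of radius $\rho$. Under the attacks $e$ and $e'$ their buffers agree, so the error is at least $\epsilon$. Section A.1 supplies the term $\rho\varepsilon_0$.

**Upper bound in Theorem 1.** Partition the workers into $B$ nonempty groups of size at most $2m/B$. More than half of the group averages are clean, meaning that they contain no Byzantine message. These lie within $\rho$ of $\mu$.

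Choose a buffer $c$ that is within $2\rho$ of more than half of the buffers. Any clean buffer qualifies, and any choice satisfies $\|c-\mu\|\le3\rho$. Replace by $c$ every buffer farther than $4\rho$ from $c$, and output the mean weighted by group size.

Clean buffers are unchanged, and every other buffer ends within $8\rho$ of its true value. Hence $\|G-\bar g\|\le16\rho r/B$. Chebyshev's inequality for $\bar g-\mu$ completes the proof. $\blacksquare$

**Theorem 4.** Take $g,g',e,e',\epsilon$ as above with $\rho=\kappa$. Let $f$ have derivative $f'(w)=\max\{-\epsilon,\min\{\epsilon,Lw\}\}$. Consider the two problems
$$F_i(w)=f(w)+g_iw\qquad\text{and}\qquad F_i(w)=f(w)+g_i'w.$$
Their objectives $f(w)\mp\epsilon w$ are bounded below and have gradients of size at most $2\epsilon\le D$. Both problems therefore satisfy the assumptions.

Let Byzantine workers add $e_i$ in the first problem and $e_i'$ in the second. By (4) and induction on the iteration, the server has the same view in both, so $\hat w$ has the same law. The two squared gradients at $\hat w$ sum to $(f'(\hat w)-\epsilon)^2+(f'(\hat w)+\epsilon)^2\ge2\epsilon^2$. $\blacksquare$

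### A.4 Proofs of Proposition 1 and the Upper Bounds in Theorems 2 and 3

Condition on $(g,S)$, and recall that $1/32<2^J\delta\le1/16$. For a level-$j$ buffer $h$, let $y$ be the average of the $g_i$ over the same draws, and let $N$ count the draws in $S$. Then
$$\mathbb Ey=\bar g,\qquad\mathbb E\|y-\bar g\|^2\le\rho^22^{-j},\qquad\mathbb EN\le2^j\delta.$$
Steps 1 to 3 hold even if the table is public.

**Step 1: the pilot.** Call a pilot buffer good if $N=0$ and $\|y-\bar g\|\le4\rho2^{-J/2}$. Pilot buffers are good independently, each with probability at least $7/8$. Let $\mathcal P$ be the event that more than half are good. By Hoeffding's inequality,
$$\Pr(\mathcal P^c)\le\exp(-9\lfloor B/2\rfloor/32)\le e^{-B/8}.$$
On $\mathcal P$, the ball around any good pilot has radius at most $8\rho2^{-J/2}$. So does the ball around $c$, and that ball contains a good pilot. Thus $\|c-\bar g\|\le12\rho2^{-J/2}$.

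**Step 2: one buffer.** Let $Y=\|y-\bar g\|+12\rho2^{-j/2}$. Then $Y\le14\rho$ always, and $\|y-c\|\le Y$ on $\mathcal P$. Changing one draw changes $Y$ by at most $2\rho2^{-j}$, so McDiarmid's inequality gives
$$\Pr\big(Y>\rho2^{-j/2}(13+\sqrt{2u})\big)\le e^{-u}\qquad(u\ge0).$$
It follows that $\mathbb EY^4\lesssim\rho^44^{-j}$. Taking $u=2(J-j+1)$ and using $Y\le14\rho$, we also get $\Pr(Y>R_j)\le4^{j-J}$. By the Cauchy–Schwarz inequality,
$$\mathbb E[Y\mathbf 1_{Y>R_j}]\lesssim\rho\delta2^{j/2},\qquad\mathbb E[Y^2\mathbf 1_{Y>R_j}]\lesssim\rho^2\delta.\tag{5}$$

Define the defect $\Delta_j=\psi_j(h)-y$. On $\mathcal P$ we have $\|\Delta_j\|\le R_j+Y$, and $\Delta_j=0$ if $N=0$ and $Y\le R_j$. Hence, on $\mathcal P$,
$$\|\Delta_j\|\le W_j:=2Y\mathbf 1_{Y>R_j}+2R_j\mathbf 1_{N\ge1}.$$
By (5) and the definition of $R_j$,
$$\mathbb EW_0\lesssim\rho\delta,\qquad\mathbb EW_j\lesssim\rho\sqrt{\delta(J-j+1)2^{j-J}}.\tag{6}$$

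**Step 3: public tables.** Let $j=\max\{0,J-\lceil\frac12\log_2(B\log_2B)\rceil\}$. Besides the pilot buffers, use $n'=\lfloor B/2\rfloor$ buffers of level $j$, and output the mean of their values $\psi_j(h)$. By (6),
$$\mathbb E[\|G-\bar g\|\mathbf 1_{\mathcal P}]\le\frac\rho{\sqrt{n'2^j}}+\mathbb EW_j\lesssim\rho\delta+\rho\sqrt\delta\Big(\frac{\log B}B\Big)^{1/4}.$$
Since $\Pr(\mathcal P^c)\le e^{-4}$, Markov's inequality for this quantity and for $\|\bar g-\mu\|^2$ gives the upper bound in Theorem 2.

**Step 4: the total defect for secret tables.** Now condition also on $x$ and on pilot draws for which $\mathcal P$ holds. By secrecy, the remaining draws are still independent and uniform. Put $V_j=\mathbb E\|\Delta_j\|^2$. We claim that
$$\sum_{j=J-K}^JV_j\lesssim\rho^2\delta(K+1).\tag{7}$$

Suppose that $Y\le R_j$. If $\psi_j$ rejects $h$, then $N\ge1$ and $\|\Delta_j\|\le Y$. If it accepts $h$, then $\Delta_j=h-y$ has norm at most $2R_j$. Therefore, in all cases,
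$$\|\Delta_j\|^2\le4Y^2\mathbf 1_{Y>R_j}+Y^2N+4R_j^2\mathbf 1_{N\ge2}+\|h-y\|^2\mathbf 1_{N=1,\ \|h-y\|\le2R_j}.$$
Each of the first three terms has mean $\lesssim\rho^2\delta$:

- For the first term, this is (5).
- Given any one draw, $Y$ is within $2\rho2^{-j}$ of a copy in which that draw is resampled. Its conditional second moment is thus $\lesssim\rho^22^{-j}$. Summing over the $2^j$ draws, each in $S$ with probability at most $\delta$, bounds the second term.
- Since $\Pr(N\ge2)\le(2^j\delta)^2$, the third term has mean $\lesssim\rho^2\delta(J-j+1)2^{j-J}\le\rho^2\delta$.

For the fourth term, put $z_i=\|x_i-g_i\|^2$. With probability at most $2^j/m$, worker $i$ is the only Byzantine draw, and then $\|h-y\|^2=z_i4^{-j}$. Summed over all levels, the mean of this term is at most
$$\frac1m\sum_{i\in S}\sum_jz_i2^{-j}\,\mathbf 1\{z_i2^{-j}\le900\rho^2(K+1)\}\le1800\rho^2\delta(K+1),$$
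because the inner sum is geometric. This proves (7).

**Step 5: bias and variance.** The average of two independent level-$j$ buffers is a level-$(j+1)$ buffer. So (1) telescopes in expectation, and $\mathbb EG-\bar g=\mathbb E\Delta_{J-K}$. Either $K=J$ or $2^K\ge B$, and (6) gives
$$\|\mathbb EG-\bar g\|^2\lesssim\rho^2\delta^2+\rho^2\delta\log B/B.$$

In each bracket of (1), the true averages cancel and leave $\frac12(\Delta_j+\Delta_j')-\Delta_{j+1}$. This has second moment at most $2V_j+2V_{j+1}$. A main term has variance at most $2V_J+2\rho^22^{-J}$. All summands are independent, so (7) gives
$$\mathbb E\|G-\mathbb EG\|^2\lesssim\frac{\rho^2\delta(K+1)}n\lesssim\frac{\rho^2\delta\log^2B}B.$$
This proves Proposition 1. The upper bound in Theorem 3 follows by Markov's inequality as in Step 3. $\blacksquare$

### A.5 A Hiding Lemma

The remaining lower bounds rest on the fact that a centered perturbation of lightly weighted workers is nearly invisible. Andoni et al. (2013) hide a spike in the short columns of a sketch under Gaussian noise. We need many spikes and bounded noise. The proof combines Lindeberg's replacement method with a variant of the second-moment method of Ingster and Suslina (2003).

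Put $p=\delta/40$ and $\beta^2=1/(2\ln(2/p))$. Let $\zeta_i=\xi_i+\beta\gamma_i$, where all variables are independent, $\gamma_i$ is standard normal, and $\xi_i$ follows the 17-point Gauss–Hermite rule. Thus $\xi_i$ is bounded by an absolute constant and shares its first 33 moments with the standard normal law.

**Lemma 2.** There is an absolute $\delta_0>0$ for which the following holds. Let $\delta\le\delta_0$, $B\le\delta^{-3/2}$ and $A\in\mathbb R^{B\times m}$. Then $A$ determines a set $Q\subseteq[m]$ and numbers $\ell_i\ge0$ for $i\notin Q$, with
$$|Q|\le B\delta^{-1/10},\qquad\sum_{i\notin Q}\ell_i\le B,$$
that have this property. Let $M,\nu>0$ satisfy $\nu Me^M\le1$. Let $u$ be independent of $\zeta$, vanish on $Q$, and have independent centered coordinates with $u_i^2\ell_i\le M$ and $\mathbb Eu_i^2\le\nu$ for $i\notin Q$. Then
$$\mathrm{TV}\big(A(\zeta+u),A\zeta\big)\le\tfrac1{50}+\nu\sqrt{Be^M}.$$

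*Proof.* Only the row space of $A$ matters, so we may take its rows to be orthonormal. Its columns then satisfy $\sum_i\|a_i\|^2\le B$. The set $Q=\{i:\|a_i\|^2>\delta^{1/10}\}$ has the stated size.

**Step 1: reduction to Gaussian noise.** For each $i\notin Q$ in turn, replace $\xi_i$ by an independent standard normal variable $\xi_i'$. The vector $A\zeta$ contains the independent summand $\beta A\gamma\sim\mathcal N(0,\beta^2I)$, and a replacement acts only along $a_i$. So it changes the law of $A\zeta$ by at most
$$\mathrm{TV}(\gamma_i+\lambda\xi_i,\ \gamma_i+\lambda\xi_i'),\qquad\lambda=\|a_i\|/\beta.$$
The two densities are $\mathbb E\phi(\cdot-\lambda\xi_i)$ and $\mathbb E\phi(\cdot-\lambda\xi_i')$, where $\phi$ is the normal density. Their Taylor expansions in $\lambda$ agree through order 33. Both remainders have $L^1$ norm $\lesssim\|\phi^{(34)}\|_1\lambda^{34}$. The total change is therefore
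$$\lesssim\beta^{-34}\sum_{i\notin Q}\|a_i\|^{34}\le\beta^{-34}\delta^{16/10}B\le\beta^{-34}\delta^{1/10}.$$
This is at most $1/100$ when $\delta_0$ is small enough. The same bound holds after adding $Au$.

**Step 2: the Gaussian case.** The noise now has law $\mathcal N(0,\Sigma)$ with $\Sigma=\beta^2I+\sum_{i\notin Q}a_ia_i^T$. In the rest of the proof, indices range outside $Q$. Put $v_i=\Sigma^{-1/2}a_i$ and $\ell_i=\|v_i\|^2$. Since $\sum_iv_iv_i^T\preceq I$,
$$\sum_i\ell_i\le B,\qquad\sum_k\langle v_i,v_k\rangle^2\le\ell_i.$$

Let $X$ be a standard normal vector, let $U=\sum_iu_iv_i$, and let $U'=\sum_iu_i'v_i$ be an independent copy of $U$. The density of $X+U$ relative to $X$ is $\Lambda(y)=\mathbb E_U\exp(\langle U,y\rangle-\|U\|^2/2)$. Two applications of Jensen's inequality give
$$\mathrm{KL}(X+U\,\|\,X)=\mathbb E\ln\Lambda(X+U')\le\mathbb E_{U'}\ln\mathbb E_Ue^{\langle U,U'\rangle}\le\sum_i\ln\mathbb Ee^{u_i\langle v_i,U'\rangle}.$$
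The last step also uses the independence of the $u_i$.

Given $u_i$, the variables $u_iu_k'\langle v_i,v_k\rangle$ are independent, centered and bounded in absolute value by $M$. Any centered $V$ with $|V|\le M$ has $\mathbb Ee^V\le\exp(\frac12e^M\mathbb EV^2)$. Hence
$$\mathbb E\big[e^{u_i\langle v_i,U'\rangle}\mid u_i\big]\le\exp\big(\tfrac12e^M\nu u_i^2\ell_i\big)\le1+e^M\nu u_i^2\ell_i,$$
where the second inequality holds because the exponent is at most $1/2$. So $\mathrm{KL}\le e^M\nu^2B$. Pinsker's inequality and Step 1 complete the proof. $\blacksquare$

### A.6 Proofs of the Lower Bounds in Theorems 2 and 3

**The instances.** By scaling, take $\rho=\|\xi_1\|_\infty+2$. Select each worker independently with probability $p$. For $\mu\in\{0,t\}$, the messages are
$$x_i=\zeta_i+\omega_i+u_i,\qquad u_i=\mu+e_i,$$
where $e_i=0$ unless worker $i$ is selected. The number $t$ and the law of $e_i$ are chosen below. Given $A$, all the variables $\zeta_i,\omega_i,e_i$ are independent.

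To realize these messages as an attack, let $S$ consist of the selected workers and those with $|\beta\gamma_i|>1$. Put $\gamma_i^\circ=\gamma_i$ if $|\beta\gamma_i|\le1$. Otherwise, draw $\gamma_i^\circ$ afresh from the normal law conditioned on that inequality. Define
$$g_i=\mu+\xi_i+\beta\gamma_i^\circ+\omega_i.$$
The $g_i$ are i.i.d., have mean $\mu$ and lie within $\rho$ of $\mu$. Also, $x_i=g_i$ outside $S$.

Since $\Pr(|\beta\gamma_i|>1)\le p$, we have $\mathbb E|S|\le r/20$. If $|S|>r$, call off the attack by setting $S=\emptyset$ and $x=g$. This changes each law by at most $1/20$. By Section A.1, the error is therefore at least $t/2$ once the unmodified laws of $(A,Ax)$ are within $1/3$ of each other.

Let $\mathrm{TV}_A$ be the distance between these laws given $A$, so that the joint distance is $\mathbb E\,\mathrm{TV}_A$. For a set $H\supseteq Q$, write $Ax$ as a sum of three independent terms:
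$$Ax=A(\zeta+u_{H^c})+A(\omega_H+u_H)+A\omega_{H^c}.$$
Here a subscript sets all other coordinates to zero. Suppose that $u_{H^c}$ satisfies the conditions of Lemma 2 for both values of $\mu$. Suppose also that, for each $i\in H$, the two laws of $\omega_i+u_i$ have $\mathrm{Hel}^2\le\chi$. Then
$$\mathrm{TV}_A\le\tfrac1{25}+2\nu\sqrt{Be^M}+\sqrt{|H|\chi}.\tag{8}$$

**Public tables.** If $\delta>\delta_0$, the bound follows from Section A.1. Otherwise set
$$M=1,\quad\nu=\frac1{50\sqrt B},\quad\alpha=\sqrt{\nu/p},\quad t=p\alpha,\quad H=Q\cup\{i\notin Q:\ell_i>\alpha^{-2}\}.$$
For $\mu=0$, take $e=0$. For $\mu=t$, take $e_i=-\alpha$ for selected workers outside $H$, and $e_i=0$ for all others.

Outside $H$, each $u_i$ is centered, with $|u_i|\le\alpha$ and $\mathbb Eu_i^2\le\nu$. By (2), we may take $\chi=3t^2$. Moreover,
$$|H|t^2\le(B\alpha^2+B\delta^{-1/10})p\nu\le\frac1{2500}+\frac{\sqrt B\,\delta^{9/10}}{2000}\le\frac1{1000}.$$
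So (8) is below $1/3$, and $t\asymp\sqrt\delta\,B^{-1/4}$ as required.

Now suppose the buffers average disjoint groups of a predetermined size $k$. In the proof of Lemma 2, every worker in use has $\|a_i\|^2=1/k$. Either all these workers lie in $Q$, or all have $\ell_i=1/(k(1+\beta^2))$. So either all or none of them lie in $H$, and the case is known before the table is drawn. Unused workers do not affect the buffers. The attack can therefore be run without knowing the table, which completes Theorem 2. $\blacksquare$

**Secret tables.** Adding zero rows to a table changes nothing, so it suffices to treat $B$ above an absolute constant. If $\delta>\ln^2B/B$, the bound follows from Section A.1. We may thus assume that $\delta\le\ln^2B/B$, and then Lemma 2 applies.

The attacker cannot see $H$. We show instead that no table can guard against all attack magnitudes at once. Set
$$M=\tfrac1{10}\ln B,\qquad K_0=\big\lceil\tfrac1{10}\log_2B\big\rceil,\qquad t^2=\frac{pK_0M}{3200B}.$$
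For $j=0,\dots,K_0-1$, put
$$\nu_j=2^jB^{-4/5}\le B^{-7/10},\qquad\alpha_j=\sqrt{\nu_j/p},\qquad\lambda_j=\frac M{4\alpha_j^2}=\frac{Mp}{4\nu_j}.$$
For large $B$ we have $t\le p\alpha_j$ and $\nu_jMe^M\le1$. Attack $j$ is defined, without reference to $A$, by
$$\Pr(e_i=\pm\alpha_j)=\frac p2\mp\frac\mu{2\alpha_j}.$$

Each $u_i$ is centered, with $|u_i|\le2\alpha_j$ and $\mathbb Eu_i^2\le\nu_j$. So (8) applies with $H_j=Q\cup\{i\notin Q:\ell_i>\lambda_j\}$. The two laws of $e_i$ have
$$\mathrm{Hel}^2\le2\cdot\frac{(t/2\alpha_j)^2}{p/2}=\frac{t^2}{\nu_j}.$$
Together with (2), this lets us take $\chi_j=4t^2/\nu_j$.

The thresholds $\lambda_j$ halve at each step, so those below $\ell_i$ sum to at most $2\ell_i$. Hence $\sum_j|H_j\setminus Q|\lambda_j\le2B$, and
$$\frac1{K_0}\sum_j|H_j\setminus Q|\,\chi_j\le\frac{32t^2B}{K_0Mp}=\frac1{100}.$$
The workers in $Q$ contribute
$$|Q|\chi_j\lesssim\delta^{9/10}B^{4/5}\ln^2B\le B^{-1/10}\ln^4B=o(1).$$
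Finally, $2\nu_j\sqrt{Be^M}\le2B^{-3/20}=o(1)$.

By (8) and the concavity of the square root, the average of $\mathrm{TV}_A$ over the $K_0$ attacks is at most $\frac1{25}+\frac1{10}+o(1)<\frac13$, uniformly in $A$. Taking the expectation over $A$, some fixed attack $j$ has $\mathbb E\,\mathrm{TV}_A<1/3$. Since $t\asymp\sqrt{\delta/B}\,\log B$, Theorem 3 follows. $\blacksquare$

### A.7 Proof of Theorem 5

Fix iteration $t$. If worker $i$ is loyal and its message has delay at most $\tau_{max}$, let $g_i$ be that message. For every other worker, including the missing ones, let $g_i=\nabla F_i(w^t)$. The messages differ from $g$ in at most $2r$ places.

Each step has length at most $\eta D$, so $\|g_i-\nabla F(w^t)\|\le\rho$ for all $i$. The noise terms are martingale differences in the order in which they are drawn, and the arrival order fixes which of them enter $\bar g$. Thus
$$\mathbb E\|\bar g-\nabla F(w^t)\|^2\le2\sigma^2/m+2(\eta LD\tau_{max})^2.$$

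Nothing that a worker sees before the update depends on the current table. So Proposition 1 applies conditionally on $g$ and the messages. Let $\hat G^t=\Pi_D(G^t)$. The projection does not increase the distance to $\nabla F(w^t)$, and it caps that distance at $2D$. Therefore
$$\mathbb E\|\hat G^t-\nabla F(w^t)\|^2\lesssim(\eta LD\tau_{max})^2+\frac{\sigma^2}m+(\kappa+\sigma)^2\Big(\delta^2+\frac{\delta\log^2B}B\Big)+D^2e^{-B/8}.$$
Since $\eta\le1/L$, smoothness gives
$$F(w^{t+1})\le F(w^t)-\frac\eta2\|\nabla F(w^t)\|^2+\frac\eta2\|\hat G^t-\nabla F(w^t)\|^2.$$
Taking expectations and summing over $t$ proves the theorem. $\blacksquare$

## References

- A. Andoni, H. L. Nguyen, Y. Polyanskiy and Y. Wu. Tight lower bound for linear sketches of moments. ICALP, 2013.
- J. Blanchet and P. Glynn. Unbiased Monte Carlo for optimization and functions of expectations via multi-level randomization. Winter Simulation Conference, 2015.
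- Y. Chen, L. Su and J. Xu. Distributed statistical machine learning in adversarial settings: Byzantine gradient descent. POMACS, 2017.
- T. Dahan and K. Y. Levy. Weight for robustness: A comprehensive approach towards optimal fault-tolerant asynchronous ML. NeurIPS, 2024.
- X. de Juan and S. Mazuelas. On the optimality of the median-of-means estimator under adversarial contamination. NeurIPS, 2025.
- R. Dorfman, N. Yehya and K. Y. Levy. Dynamic Byzantine-robust learning: Adapting to switching Byzantine workers. ICML, 2024.
- M. B. Giles. Multilevel Monte Carlo path simulation. Operations Research, 2008.
- D. Hsu and S. Sabato. Loss minimization and parameter estimation with heavy tails. JMLR, 2016.
- Y. Ingster and I. Suslina. *Nonparametric Goodness-of-Fit Testing Under Gaussian Models.* Springer, 2003.
- S. P. Karimireddy, L. He and M. Jaggi. Learning from history for Byzantine robust optimization. ICML, 2021.
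- S. P. Karimireddy, L. He and M. Jaggi. Byzantine-robust learning on heterogeneous datasets via bucketing. ICLR, 2022.
- K. Otsuka, M. Meyer, Y. Takezawa, M. Yamada and A. Koloskova. Robustifying asynchronous SGD via soft throttling. arXiv:2609.39357, 2026.
- G. C. Shephard. Combinatorial properties of associated zonotopes. Canadian Journal of Mathematics, 1974.
- R. K. Velicheti, D. Xia and O. Koyejo. Secure Byzantine-robust distributed learning via clustering. arXiv:2110.02940, 2021.
- Y.-R. Yang and W.-J. Li. Buffered asynchronous SGD for Byzantine learning. arXiv:2003.00937, 2020.
- D. Yin, Y. Chen, K. Ramchandran and P. Bartlett. Byzantine-robust distributed learning: Towards optimal statistical rates. ICML, 2018.
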